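# A Short Proof of the Nominal E-Lifting Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narrowing solves equations by instantiating terms until they can be rewritten, and lifting theorems are what connect it to rewriting. For languages with binders and equational axioms $\mathsf E$, such a theorem was given by Ayala-Rincón, Fernández, Nantes-Sobrinho and Santaguida, assuming termination, confluence and coherence modulo $\mathsf E$. This paper gives a direct proof that uses none of these three assumptions. As in the original, a narrowing step may use any $\mathsf E$-unifier, $\mathsf E$ is compatible with substitutions, and the derivations to be lifted start at an instance by a normalised substitution. We also consider narrowing restricted to chosen complete sets of unifiers. There, under the original assumptions, step-by-step lifting can fail, but normal forms can still be lifted.

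## 1 Introduction

Nominal terms [12] extend first-order syntax with names, binders and freshness constraints. They support both unification modulo $\alpha$-equivalence and rewriting [3, 4]. Axioms that cannot be oriented, such as commutativity, are kept in a separate theory $\mathsf E$, and the rules $\mathsf R$ are applied modulo $\mathsf E$.

The use of narrowing for unification rests on a lifting property: rewriting an instance of a term can be simulated by narrowing the term itself. Hullot [6] established this for first-order terms (see also [11], and [10] for a concise one-step proof). Jouannaud, Kirchner and Kirchner [8] extended it to rewriting modulo $\mathsf E$, using coherence [7]. A nominal version without axioms appeared in [1].

The two extensions were combined in the nominal $\mathsf E$-Lifting Theorem of Ayala-Rincón, Fernández, Nantes-Sobrinho and Santaguida [2, Theorem 4.6], which is our subject. An extended account [5] presents the theorem again and builds a unification procedure on it. Our definitions and detailed comparisons refer to [2] only.

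The harder direction in [2] goes from rewriting to narrowing. A step $s_0\rho\to t_1$ is lifted to a narrowing step whose result has an instance $\mathsf E$-equal to $t_1$. An induction then lifts the remaining steps and appeals to a separate theorem on normal forms [2, Theorem 3.6]. That appeal brings in termination, confluence and coherence.

We avoid this second stage. The first narrowing step can be made to end at $t_1$ itself, in the freshness context of the given derivation. Nothing is then left to instantiate, and the rest of the rewriting derivation already is a narrowing derivation.

The ingredients are known. Joining a substitution and a matcher into a unifier is the classical device of lifting proofs [6, 10]. Narrowing with that very unifier is done in [2, Lemma 4.4], and it is folklore that rewriting is a special case of narrowing. Our observation is that an exact form of the one-step lemma proves the whole direction.

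In short, this paper contributes the following.

1. We prove the $\mathsf E$-Lifting Theorem, for the narrowing relation of [2], without termination, confluence or coherence (Theorem 4.3). Compatibility of $\mathsf E$ with substitutions is used in one direction, and normalisation of the initial substitution in the other. Derivations need not end in a normal form, and the $\mathsf E$-equalities of [2] become syntactic identities.
2. We show that the freedom to use any unifier matters. If each step must take its unifier from a chosen complete set, the step-by-step statement can fail under the hypotheses of [2] (Example 5.1).
3. For that restricted relation, we prove under the hypotheses of [2] that normal forms can still be lifted (Theorem 5.2).

**Organisation.** Notation is fixed in §2, and rewriting and narrowing are defined in §3. The proof of the Lifting Theorem is in §4. Complete sets of unifiers are treated in §5, which that proof does not use. We close in §6.

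## 2 Preliminaries

We write $\equiv$ for syntactic identity. Further background can be found in [4, 12].

**Syntax.** Terms are built from atoms $a,b,\dots$, variables $X,Y,\dots$ and function symbols:
$$s,t ::= a \mid \pi\cdot X \mid [a]t \mid f(t_1,\dots,t_n).$$
There are infinitely many atoms and variables, and $\pi,\tau$ range over permutations that move finitely many atoms. A term $\pi\cdot X$ is a *suspension*. We write $V(-)$ for the set of variables of an expression. A term without variables is *ground*.

Permutations act on all atoms of a term and accumulate on suspensions. A substitution $\theta$ has a finite domain and acts homomorphically, with $(\pi\cdot X)\theta\equiv\pi\cdot(X\theta)$. Substitutions compose from left to right, and $\mathtt{Id}$ is the identity. A *position* $\mathbb C$ is a term with one hole. We freely use the identities
$$\tau\cdot(\pi\cdot t)\equiv(\tau\circ\pi)\cdot t,\qquad (\pi\cdot t)\theta\equiv\pi\cdot(t\theta),\qquad (\mathbb C[u])\theta\equiv(\mathbb C\theta)[u\theta].$$

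**Constraints and judgements.** A *context* $\Delta$ is a finite set of constraints $a\#X$, and $\Delta\theta=\{a\#X\theta\mid a\#X\in\Delta\}$. The judgements $\Delta\vdash a\#t$ and $\Delta\vdash s\approx_\alpha t$ are generated as follows, where $a\neq b$.

- $a\#b$ and $a\#[a]t$ always hold. We have $a\#[b]t$ if $a\#t$, and $a\#f(t_1,\dots,t_n)$ if $a\#t_i$ for all $i$. Finally, $a\#\pi\cdot X$ if $\pi^{-1}(a)\#X\in\Delta$.
- $a\approx_\alpha a$, and $\approx_\alpha$ is preserved by $f$ and by $[a]$. We have $[a]s\approx_\alpha[b]t$ if $s\approx_\alpha(a\,b)\cdot t$ and $a\#t$. Finally, $\pi\cdot X\approx_\alpha\pi'\cdot X$ if $a\#X\in\Delta$ whenever $\pi(a)\ne\pi'(a)$.

A set or tuple of constraints is derivable when all its members are. The relation $\approx_\alpha$ is a congruence, and both kinds of judgement are preserved when a permutation is applied to their two sides [12].

**Equality modulo $\mathsf E$.** Let $\mathsf E$ be a set of identities $\nabla\vdash l\approx r$. In a context $\Delta$, the congruence $\approx_{\mathsf E}$ (written $\approx_{\alpha,\mathsf E}$ in [2]) is the least equivalence that contains $\approx_\alpha$ and relates $s$ to $t$ whenever
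$$\Delta,\Gamma\vdash\big(\nabla\sigma,\ \ s\approx_\alpha\mathbb C[\pi\cdot(l\sigma)],\ \ \mathbb C[\pi\cdot(r\sigma)]\approx_\alpha t\big)$$
for an identity of $\mathsf E$ and a context $\Gamma$ whose atoms do not occur in $\Delta,s,t$.

The atoms of $\Gamma$ can be renamed at will (cf. [4, Remark 3.7]). After doing so, we may enlarge $\Delta$. We may also apply $\tau$ to both $\alpha$-equalities, which gives a premise of the same form with $\tau\circ\pi$ in place of $\pi$. Thus derivability is monotone in $\Delta$, and
$$\Delta\vdash s\approx_{\mathsf E}t\quad\text{implies}\quad\Delta\vdash\tau\cdot s\approx_{\mathsf E}\tau\cdot t.\tag{P}$$

Since [2] also allows $\approx_{\mathsf E}$ to be presented by dedicated inference rules, it takes the next property as a hypothesis, and so do we.

**Definition 2.1 (Compatibility).** $\mathsf E$ is *compatible with substitutions* if, for every freshness, $\approx_\alpha$- or $\approx_{\mathsf E}$-constraint $P$,
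$$\Delta'\vdash P\ \text{ and }\ \Delta\vdash\Delta'\rho\quad\text{imply}\quad\Delta\vdash P\rho.\tag{S}$$

In [2, Definition 2.3] this is stated for the least $\Delta$ with $\Delta\vdash\Delta'\rho$, which is equivalent by monotonicity. For $\#$ and $\approx_\alpha$, (S) always holds [4, Lemma 2.13].

The dedicated rules for commutativity $\mathsf C$ are those of $\approx_\alpha$ together with one more: for commutative $f$, derive $f(s_0,s_1)\approx_{\mathsf C}f(t_0,t_1)$ from $s_0\approx_{\mathsf C}t_1$ and $s_1\approx_{\mathsf C}t_0$.

**Proposition 2.2.** *This presentation of $\mathsf C$ satisfies (P) and (S).*

*Proof.* We use induction on derivations. Permutations preserve every rule, and substitutions preserve every rule except the one for suspensions. So let $\Delta'\vdash\pi\cdot X\approx_{\mathsf C}\pi'\cdot X$ and $\Delta\vdash\Delta'\rho$. Then $\Delta\vdash a\#X\rho$ whenever $\pi(a)\neq\pi'(a)$. Two permutations that differ only on atoms fresh for a term act on it with $\alpha$-equal results [12, §2]. Hence $\Delta\vdash\pi\cdot(X\rho)\approx_\alpha\pi'\cdot(X\rho)$, and $\approx_{\mathsf C}$ contains $\approx_\alpha$. ∎

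## 3 Nominal E-rewriting and E-narrowing

We recall Definitions 3.2 and 3.8 of [2], dropping the subscript $\mathsf{R,E}$. Fix a set $\mathsf R$ of rules $\nabla\vdash l\to r$. As usual, the variables of a rule may be renamed at each use.

### 3.1 Rewriting

**Definition 3.1 (Rewriting).** We write $\Delta\vdash s\to t$ if, for some rule and some $\mathbb C,u,\pi,\sigma$,
$$s\equiv\mathbb C[u]\quad\text{and}\quad\Delta\vdash\big(\nabla\sigma,\ \ u\approx_{\mathsf E}\pi\cdot(l\sigma),\ \ \mathbb C[\pi\cdot(r\sigma)]\approx_\alpha t\big).\tag{R}$$

Call $u$ a *redex* in $\Delta$ if the first two constraints hold for some rule, $\pi$ and $\sigma$. A term is irreducible exactly when none of its subterms is a redex. By (P), permutations send redexes to redexes. Hence $t$ is irreducible if and only if $\tau\cdot t$ is.

**Definition 3.2 (Normalised substitution).** A substitution $\rho$ is *normalised for $s$ in $\Delta$* if $X\rho$ is irreducible in $\Delta$ for every $X\in V(s)\cap\mathtt{dom}(\rho)$.

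This asks less than [2, Definition 4.1], where every $X\rho$ must be irreducible. The identity satisfies it vacuously.

### 3.2 Narrowing

**Definition 3.3 (Narrowing).** We write $(\Delta_0\vdash s)\rightsquigarrow^\theta(\Delta_1\vdash t)$ if, for some rule and some $\mathbb C,u,\pi$,
$$s\equiv\mathbb C[u]\quad\text{and}\quad\Delta_1\vdash\big(\Delta_0\theta,\ \ \nabla\theta,\ \ u\theta\approx_{\mathsf E}\pi\cdot(l\theta),\ \ (\mathbb C[\pi\cdot r])\theta\approx_\alpha t\big).\tag{N}$$

The first three constraints say that $(\Delta_1,\theta)$ is an *$\mathsf E$-unifier* of $\Delta_0\vdash u$ and $\nabla\vdash\pi\cdot l$. This is the side condition of [2], read with the permutation $\pi$ as in the proof of [2, Lemma 4.4]. Both there and here, any unifier is allowed.

## 4 The Lifting Theorem modulo E

We first show the construction on two of the prenex rules of [2].

**Example 4.1.** Let $\wedge$ be commutative, and take the rules
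$$\vdash\neg\forall[a]Q\to\exists[a]\neg Q,\qquad a\#P\vdash P\wedge\exists[a]Q'\to\exists[a](P\wedge Q').$$
For $s_0=(\neg X)\wedge Y$ and $\rho=[X\mapsto\forall[a]Z]$ we have $a\#Y\vdash s_0\rho\to t_1\to t_2$, where $t_1=(\exists[a]\neg Z)\wedge Y$ and $t_2=\exists[a](Y\wedge\neg Z)$. This derivation lifts to
$$(\emptyset\vdash s_0)\rightsquigarrow^{\theta_0}(a\#Y\vdash t_1)\rightsquigarrow^{\theta_1}(a\#Y\vdash t_2).$$
Here $\theta_0=[X\mapsto\forall[a]Z,\ Q\mapsto Z]$ joins $\rho$ with the first matcher, and $\theta_1=[P\mapsto Y,\ Q'\mapsto\neg Z]$ is just the second matcher.

**Lemma 4.1 ($\rightsquigarrow$ to $\to$).** *Let $\mathsf E$ be compatible with substitutions. If $(\Delta_0\vdash s)\rightsquigarrow^\theta(\Delta_1\vdash t)$ and $\Delta\vdash\Delta_1\rho$, then $\Delta\vdash\Delta_0\theta\rho$ and $\Delta\vdash s\theta\rho\to t\rho$.*

*Proof.* Put $\mu=\theta\rho$. Applying (S) to (N) gives
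$$\Delta\vdash\big(\Delta_0\mu,\ \ \nabla\mu,\ \ u\mu\approx_{\mathsf E}\pi\cdot(l\mu),\ \ (\mathbb C\mu)[\pi\cdot(r\mu)]\approx_\alpha t\rho\big).$$
Since $s\mu\equiv(\mathbb C\mu)[u\mu]$, the last three constraints are (R) for $s\mu\to t\rho$. ∎

In the converse, the narrowing step ends at the given term $t$ and in the given context $\Delta$.

**Lemma 4.2 ($\to$ to $\rightsquigarrow$).** *Let $\Delta\vdash\Delta_0\rho$ and $\Delta\vdash s\rho\to t$, with $\rho$ normalised for $s$ in $\Delta$. For every finite set $W$ of variables, there is a step $(\Delta_0\vdash s)\rightsquigarrow^\theta(\Delta\vdash t)$ such that $X\theta\equiv X\rho$ for all $X\in W$.*

*Proof.* We obtain $s\rho$ from $s$ by replacing each $\tau\cdot X$ with $X\in\mathtt{dom}(\rho)$ by $\tau\cdot(X\rho)$, and these terms contain no redex. The step therefore takes place at a position of $s$. That is, $s\equiv\mathbb C[u]$ and
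$$\Delta\vdash\big(\Delta_0\rho,\ \ \nabla\sigma,\ \ u\rho\approx_{\mathsf E}\pi\cdot(l\sigma),\ \ (\mathbb C\rho)[\pi\cdot(r\sigma)]\approx_\alpha t\big),$$
where the first entry is our hypothesis. Rename the variables of the rule away from $W\cup V(\Delta_0,s)$, adjusting $\sigma$ accordingly. Let $\theta$ agree with $\sigma$ on the variables of the rule and with $\rho$ elsewhere. The display is then literally (N), with $\Delta_1=\Delta$. ∎

Given a substitution $\eta$ and a narrowing derivation
$$(\Delta_0\vdash s_0)\rightsquigarrow^{\theta_0}(\Delta_1\vdash s_1)\rightsquigarrow^{\theta_1}\cdots\rightsquigarrow^{\theta_{n-1}}(\Delta_n\vdash s_n),\tag{D}$$
we write $\rho_i=\theta_i\cdots\theta_{n-1}\eta$ for $0\le i\le n$. In particular, $\rho_n=\eta$.

**Theorem 4.3 ($\mathsf E$-Lifting Theorem).** *Let $\mathsf R$ be any set of nominal rules, and let $\mathsf E$ be compatible with substitutions.*

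**(a)** *For every derivation (D) and every $\eta$ with $\Delta\vdash\Delta_n\eta$, we have $\Delta\vdash\Delta_i\rho_i$ for all $i$, and*
$$\Delta\vdash s_0\rho_0\to s_1\rho_1\to\cdots\to s_n\rho_n.$$

**(b)** *Let $\Delta\vdash\Delta_0\rho$, with $\rho$ normalised for $s_0$ in $\Delta$, and let $V\supseteq V(\Delta_0,s_0)$ be finite. For every derivation*
$$\Delta\vdash s_0\rho\equiv t_0\to t_1\to\cdots\to t_n$$
*there are a derivation (D) and a substitution $\eta$, normalised for $s_n$ in $\Delta$, such that for all $0\le i\le n$ and $X\in V$,*
$$(1)\ \ \Delta\vdash\Delta_i\rho_i,\qquad(2)\ \ s_i\rho_i\equiv t_i,\qquad(3)\ \ X\theta_0\cdots\theta_{n-1}\eta\equiv X\rho.$$

*Proof.* (a) Go through the steps from last to first. From $\Delta\vdash\Delta_{i+1}\rho_{i+1}$, Lemma 4.1 gives $\Delta\vdash\Delta_i\rho_i$ and $\Delta\vdash s_i\rho_i\to s_{i+1}\rho_{i+1}$.

(b) If $n=0$, take $\eta=\rho$. Otherwise let $W$ consist of $V$ and the variables of $\Delta$, of the $t_i$, and of the terms $X\rho$ with $X\in V$. Apply Lemma 4.2 to the first step. Apply it also to each later step, with $\Delta,t_i,\mathtt{Id}$ in place of $\Delta_0,s,\rho$. This gives
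$$(\Delta_0\vdash s_0)\rightsquigarrow^{\theta_0}(\Delta\vdash t_1)\rightsquigarrow^{\theta_1}\cdots\rightsquigarrow^{\theta_{n-1}}(\Delta\vdash t_n),$$
where $\theta_0$ agrees with $\rho$ on $W$ and the other $\theta_i$ fix $W$ pointwise.

Take $\eta=\mathtt{Id}$. For $i\geq1$, the substitution $\rho_i$ fixes $W$ pointwise, so (1) and (2) read $\Delta\vdash\Delta$ and $t_i\equiv t_i$. For $X\in V$ we have $X\rho_0\equiv(X\rho)\rho_1\equiv X\rho$. This is (3), and it gives (1) and (2) for $i=0$. ∎

*Remark 4.4.* Theorem 4.6 of [2] is the conjunction of Lemmas 4.3 and 4.5 of that paper. Part (a) is the first of these. Part (b) implies the second, which asks for (2) and (3) only modulo $\mathsf E$ and considers only derivations ending in a normal form. The proof of (b) does not use compatibility.

Proposition 2.2 now gives the commutative case.

**Corollary 4.5.** *Both parts of Theorem 4.3 hold for $\mathsf E=\mathsf C$ and every set $\mathsf R$ of nominal rules.*

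## 5 Lifting with Complete Sets of Unifiers

An implementation would not try every unifier. This section examines the effect of restricting them.

A set of unifiers of a problem is *complete* if, for every unifier $(\Delta,\mu)$, there are a member $(\Delta',\theta)$ and a substitution $\eta$ such that $\Delta\vdash\Delta'\eta$ and $\Delta\vdash X\theta\eta\approx_{\mathsf E}X\mu$ for all $X$. Fix a complete set for each problem. Call a step (N) *selected* if its unifier belongs to the fixed set and $u$ is not a suspension.

Let $\to^*$ be the transitive closure of ${\to}\cup{\approx_\alpha}$, and let $\to_{\mathsf{R/E}}$ be ${\approx_{\mathsf E}}\circ{\to}\circ{\approx_{\mathsf E}}$. A *normal form* of $s$ is an irreducible $t$ with $s\to^*t$. We write **(H)** for the hypotheses of [2, Theorem 4.6]. They are compatibility with substitutions and, in every context:

- *$\mathsf E$-termination:* there is no infinite $\to_{\mathsf{R/E}}$-sequence;
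- *$\mathsf E$-confluence:* any two $\to^*$-reducts of a term have $\mathsf E$-equal $\to^*$-reducts;
- *$\mathsf E$-coherence:* if $s\approx_{\mathsf E}t$ and $s\to s_1$, then $s_1\to^*s_2$ and $t\to t_1\to^*t_2$ for some $t_1$ and some $s_2\approx_{\mathsf E}t_2$.

Coherence implies that a term $\mathsf E$-equal to an irreducible term is itself irreducible.

Even under (H), selected steps may be unable to follow a given derivation.

**Example 5.1.** Let $c,d$ be constants and $f,g,h$ unary symbols, and take
$$\mathsf E=\{f(c)\approx g(c)\},\qquad\mathsf R=\{h(X)\to X,\ \ c\to d,\ \ g(d)\to f(d)\}.$$
The identity has no atoms or variables, so (S) follows from its version for $\approx_\alpha$. Also, $\approx_{\mathsf E}$ is decidable, so unifiers can be enumerated.

Give weight 2 to each occurrence of $h$ or $c$ in a term, and weight 1 to each occurrence of $g(d)$. The total weight is invariant under $\approx_{\mathsf E}$ and drops at each rewriting step, which gives termination. It is positive exactly on reducible terms.

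Let $N(t)$ result from $t$ by deleting every $h$, then replacing $c$ by $d$, and then replacing $g(d)$ by $f(d)$. Up to $\approx_\alpha$, the term $N(t)$ is invariant under $\approx_{\mathsf E}$ and $\to$, and $N$ fixes irreducible terms. So $\mathsf E$-equal terms are reducible together and have $\alpha$-equal normal forms. Hence (H) holds.

Matching $X$ with $g(c)$ in the first step, we get
$$\vdash h(f(c))\to g(c)\to g(d)\to f(d).$$
Now choose the complete sets. If $v$ has no atoms or variables, the single unifier $(\emptyset,[X\mapsto v])$ is complete for $h(v)$ and $\pi\cdot h(X)$. For the other two rules, take $(\emptyset,\mathtt{Id})$ when they apply. Selected steps from $\emptyset\vdash h(f(c))$ then reach only $f(c)$, $h(f(d))$ and $f(d)$. These terms are ground, and none is $\mathsf E$-equal to $g(d)$. So condition (2) of Theorem 4.3 fails, even modulo $\mathsf E$.

The normal form $f(d)$ is nevertheless reached, and this is a general fact. We prove it by combining §4 with the first-order strategy of [8]. The next lemma adapts two familiar first-order facts; for the second, see [7].

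**Lemma 5.1.** *Assume (H), and fix a context $\Delta$.*

1. *If $\Delta\vdash s\to t$, then $s$ is not a suspension and $V(t)\subseteq V(s)$.*
2. *Normal forms of $\mathsf E$-equal terms are $\mathsf E$-equal.*

*Proof.* (1) By (S) and (P), applied to (R), steps are preserved by permutations and by substitutions that satisfy the context. They can also be performed inside any position.

Let $\gamma$ send every variable of $\Delta,s,t$ to an atom not occurring in $\Delta$. Given $X\in V(s,t)$ and a ground term $v$, choose $\tau$ such that $\tau\cdot v$ contains no atom of $\Delta$. Let $\gamma'$ send $X$ to $\tau\cdot v$ and agree with $\gamma$ elsewhere. Then $\vdash\Delta\gamma'$, so $\vdash s\gamma'\to t\gamma'$ is a step between ground terms.

If $s\equiv\pi\cdot X$, it follows that every ground term $v$ rewrites to a ground term. If $X\in V(t)\setminus V(s)$, take $v=s\gamma$. Then $v$ rewrites to a term containing a permuted copy of $v$. Both cases contradict termination.

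(2) Let $s\approx_{\mathsf E}t$ have normal forms $s'$ and $t'$. We use induction on $s$ along $\to_{\mathsf{R/E}}^+$. If $s$ is irreducible, so is $t$, and $s'\approx_\alpha s\approx_{\mathsf E}t\approx_\alpha t'$.

Otherwise coherence gives $s\to s_1\to^*s_2$ and $t\to^*t_2$ with $s_2\approx_{\mathsf E}t_2$. Take normal forms $s_2'$ and $t_2'$ of $s_2$ and $t_2$. They are $\mathsf E$-equal by induction, and confluence gives $s'\approx_{\mathsf E}s_2'$ and $t'\approx_{\mathsf E}t_2'$. ∎

Part (1) has two consequences for Theorem 4.3(b) under (H). None of the steps constructed there narrows at a suspension, and $\mathtt{Id}$ is normalised in the stricter sense of [2] as well.

**Theorem 5.2 (Lifting normal forms).** *Assume (H). Let $\Delta\vdash\Delta_0\rho$, with $\rho$ normalised for $s_0$ in $\Delta$. Let $t$ be a normal form of $s_0\rho$ in $\Delta$, and let $V\supseteq V(\Delta_0,s_0)$ be finite. Then there are a derivation (D) of selected steps and a substitution $\eta$ such that $\Delta\vdash s_n\eta\approx_{\mathsf E}t$ and, with $\theta=\theta_0\cdots\theta_{n-1}$,*
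$$\Delta\vdash\Delta_n\eta\qquad\text{and}\qquad\Delta\vdash X\theta\eta\approx_{\mathsf E}X\rho\quad\text{for all }X\in V.\tag{I}$$

*Proof.* We work in $\Delta$ unless another context is shown. The empty derivation with $\eta=\rho$ satisfies (I). Consider any selected derivation and any $\eta$ that satisfy (I).

*The term $Y\eta$ is irreducible for every $Y\in V(s_n)$.* Theorem 4.3(a), with the identity substitution, gives $\Delta_n\vdash s_0\theta\to\cdots\to s_n$. By Lemma 5.1(1), $Y$ occurs in $X\theta$ for some $X\in V(s_0)$. So a permuted copy of $Y\eta$ is a subterm of $X\theta\eta$. Now $X\rho$ is irreducible, by hypothesis if $X\in\mathtt{dom}(\rho)$ and by Lemma 5.1(1) otherwise. By (I) and coherence, $X\theta\eta$ is irreducible, and hence so is $Y\eta$.

*If $s_n\eta\to v$, the derivation can be extended.* Lemma 4.2 gives a step $(\Delta_n\vdash s_n)\rightsquigarrow^\mu(\Delta\vdash v)$ in which $\mu$ agrees with $\eta$ on the variables of $s_n$ and of all $X\theta$ with $X\in V$. Let $\mathbb C,u,\pi,r$ be the data of this step. Since $u\eta\equiv u\mu$ is a redex, the previous paragraph shows that $u$ is not a suspension.

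By completeness, the fixed set for this problem has a member $(\Delta_{n+1},\theta_n)$ such that, for some $\eta'$, we have $\Delta\vdash\Delta_{n+1}\eta'$ and $Z\theta_n\eta'\approx_{\mathsf E}Z\mu$ for all $Z$. By (P) and congruence, $w\theta_n\eta'\approx_{\mathsf E}w\mu$ for every term $w$. Append the selected step to $s_{n+1}=(\mathbb C[\pi\cdot r])\theta_n$. For $X\in V$,
$$X\theta\theta_n\eta'\approx_{\mathsf E}X\theta\mu\equiv X\theta\eta\approx_{\mathsf E}X\rho,\qquad s_{n+1}\eta'\approx_{\mathsf E}(\mathbb C[\pi\cdot r])\mu\approx_\alpha v.$$
Thus (I) holds for the longer derivation and $\eta'$, and $s_n\eta\to_{\mathsf{R/E}}s_{n+1}\eta'$.

By termination, repeated extension ends with $s_n\eta$ irreducible. By Theorem 4.3(a), this term is a normal form of $s_0\theta\eta$. By (I), $s_0\theta\eta\approx_{\mathsf E}s_0\rho$. Lemma 5.1(2) now gives $s_n\eta\approx_{\mathsf E}t$. ∎

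## 6 Conclusion and Future Work

For the narrowing relation of [2], the $\mathsf E$-Lifting Theorem follows from comparing the premises of one rewriting step with those of one narrowing step. Compatibility with substitutions suffices in one direction, and a normalised substitution in the other. Termination, confluence and coherence become useful when unifiers are drawn from chosen complete sets. They then guarantee the lifting of normal forms, though not of every derivation.

A natural next question is which nominal systems admit step-by-step lifting with selected steps. A nominal form of Meseguer's strict coherence [9] is a candidate condition.
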